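# When Piggybacking Destabilizes Broadcast Polling: An Exact Capacity Region for One Data Channel with Memoryless Exponential Backoff

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study request–grant access in which a station contends for its first grant, obtains up to $G$ more by piggybacking, and enlarges its backoff window whenever a request stays unanswered for $M$ frames. We analyze the Markov chain of the whole network, with Poisson arrivals, no packet dropping and no decoupling approximation. For one data slot per frame, untruncated memoryless backoff with factors $b_i$, and unlimited piggybacking, we determine the capacity region for any number of stations. Up to the boundary, the rates that some choice of timeout and contention bandwidth can support are those with
$$\sum_i \frac{b_i\lambda_i}{1+(b_i-1)\lambda_i}<1 .$$
For $N$ equal stations with binary backoff, the capacity is $N/(2N-1)$. Outside the region, the expected backlog grows linearly once $G$ exceeds a constant times $M\ln 2M$. Yet with enough contention bandwidth, every total load below one is stable when $G$ is large and $G/M$ is small. Raising the piggyback limit can therefore destabilize a stable network. For uniform backoff counters we prove the same reversal, with inner and outer bounds in place of an exact region. We also show that truncating the windows leaves a backlog at least proportional to the maximal window, and that some capacity is lost with several data slots.

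**Index Terms**—piggyback, broadcast polling, exponential backoff, capacity region, IEEE 802.16

## I. Introduction

Best-effort traffic on an IEEE 802.16 uplink relies on two mechanisms [2]. Under *broadcast polling*, a subscriber station (SS) sends a bandwidth request (BR) to the base station (BS) by random access, and it backs off exponentially if no grant follows. Under *piggybacking*, an SS that already has a grant attaches its next BR to its data. An operator must decide how many consecutive piggybacked BRs, $G$, to allow.

Iloridou, Papapetrou and Pavlidou [1] modeled the two mechanisms jointly. They stressed that the mechanisms compete for the same data slots, so piggybacking can make a correctly received BR time out. They found that a larger $G$ raises the saturation throughput until the data slots are full, and that it can delay contending SSs. This suggests a familiar trade-off, in which a large $G$ is unfair but efficient. Polling theory suggests the same, since exhaustive service in a classical polling system supports every load below one [5].

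We show that this picture fails under exponential backoff. An SS cannot distinguish a collision from a shortage of slots. While another SS piggybacks, its window therefore grows in proportion to the time it is kept waiting. It returns late, with a long queue, and then has the same effect on the others. Our contributions, all for networks that drop no packets, are as follows.

- For one data slot per frame, untruncated memoryless backoff and $G=\infty$, we find the capacity region in closed form, up to its boundary. The number of SSs, their rates and their backoff factors are arbitrary (Corollary 1).
- In the same setting with finite $G$, we show that the safe range of $G$ is governed by the timeout $M$. Take any rates outside the closure of that region with total load below one. Given enough contention bandwidth, the network is stable for $C\le G\le M/C$. It is unstable for $G\ge CM\ln 2M$, whatever the contention bandwidth. The constant $C$ depends on the number of SSs, their rates and their backoff rules (Theorem 1).
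- We prove the same reversal for the uniform counters of the standard, with untruncated windows. For many equal SSs, their capacity with $G=\infty$ lies between about $1/4$ and $3/4$ (Theorem 1).
- We show that truncation at a high stage leaves a backlog at least of the order of the maximal window (Theorem 2). We also show that full capacity is lost for any number of data slots smaller than the number of SSs (Theorem 3).

Section II reviews earlier work and Section III gives the model. Section IV treats a single SS and Section V the network. Section VI discusses the results and their limits, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

### A. Models of Contention with Piggybacking

The models of He et al. [3] and of Iloridou et al. [1] follow Bianchi [4] in assuming that every BR collides with the same probability, regardless of the past. Other models are surveyed in [1].

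From [1] we take the limited data bandwidth, the queues at the SSs, the limit $G$, the $M$-frame timeout, the priority of piggybacked BRs and the random service order at the BS. We do not assume a constant collision probability, and we omit the retry limit.

### B. Stability of Backoff and Polling Systems

With an infinite population, binary exponential backoff is unstable at every positive rate [6], and so is every other backoff protocol [7]. For $N$ queues on a plain collision channel, stability has been proved at total rates that vanish as $N$ grows [8], [9]. Håstad, Leighton and Rogoff [10] proved that binary exponential backoff is unstable above rate $1/2$ for large $N$, and that superlinear polynomial backoff is stable below rate one. We borrow from them the idea of a potential that is linear in queue lengths and windows.

Borgonovo and Cesana [11] evaluated the capacity of two stations. Barletta and Borgonovo [12] described how two stations alternately capture the channel, which is the closest precedent for the mechanism studied here. Combes, Mathieu and Bonald [13] gave recurrence conditions for saturated stations in terms of the stationary laws of smaller systems. Their proof separates the stations at a gap between backoff stages, and Appendix B uses a related device. MacPhee et al. [14] showed that exhaustive polling with randomly regenerated parameters can be null recurrent on a thick set of parameters.

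These works have no request phase and no timeout. To our knowledge, no closed-form capacity region has been proved for an exponential backoff protocol with arbitrarily many queues and unequal rates.

## III. System Model and Assumptions

There are $N\ge2$ SSs. Each frame contains $N_s\ge2$ transmission opportunities (TOs) for BRs and $L$ data slots, where $1\le L<N$. The timeout (the T16 period) is $M\ge1$ frames, and the piggyback limit is $G\in\{1,2,\dots,\infty\}$. We write $q_i(t)$ for the queue of SS $i$ at the start of frame $t$, and $Q=\sum_i q_i$.

*(A1): In each frame SS $i$ receives a Poisson number of packets with mean $\lambda_i\in(0,1)$, independently of everything else. Queues are infinite and no packet is dropped.*

*(A2): At the start of a frame each SS is idle (empty), contending, pending, or holding a data slot. The frame proceeds in five steps.*

1. Each holder sends one packet. Each contending SS decides by its backoff rule whether to send a BR. If it does, it picks a TO uniformly at random and becomes pending. The BR is *received* if it is alone in its TO, and *collided* otherwise.
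2. New packets arrive.
3. A holder keeps its slot if its queue is nonempty and it has sent at most $G$ packets in its current *run*. Otherwise the run ends. A run that ends with a nonempty queue has length $G+1$ and is said to be *cut*. An SS whose run was cut starts contending at stage 0, and so does an idle SS that has received packets.
4. The BS grants as many free slots as it can, one each, to pending SSs with received BRs. It chooses among them uniformly at random. They are holders in the next frame.
5. A BR sent in frame $t$ and not granted by the end of frame $t+M-1$ *fails*. Its SS resumes contending at the next stage.

Below, "grant" always refers to step 4.

*(A3): Each SS uses one of two backoff rules, with its own parameters. At stage $k$ its window, measured in frames, is $w_k$.*

- *Memoryless backoff with factor $b>1$.* Here $w_k=w_0b^k$ with $w_0\ge1$. The SS sends with probability $1/w_k$ in each frame. This is the rule studied in [6]–[13].
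- *Uniform binary backoff.* Here $b=2$ and $w_k=w_02^k$ with $w_0$ a positive integer. The SS sends in a frame chosen uniformly among the next $w_k$. Equivalently, it sends with probability $1/r$ when $r$ candidate frames remain.

*(A4): Windows are untruncated unless we say otherwise.* Truncation at stage $m$ replaces $w_k$ by $w_{\min(k,m)}$.

The state $X_t$ records the queues, the modes, the backoff states, the age and status of pending BRs and, if $G<\infty$, the lengths of the current runs. It is a countable Markov chain, which starts empty unless another initial state is given. We call the network *stable* if the empty state is positive recurrent.

**Lemma 1.** *With or without truncation, the chain is irreducible and aperiodic on the states reachable from the empty state. If it is not stable, then $\mathrm P\{Q(t)\le K\}\to0$ for every $K$.*

Lemmas 1–3 are proved in Appendix A. Throughout, $C$ denotes a positive constant that may change from line to line. It depends only on $N$, $L$, the rates and the backoff rules, and never on $M$, $N_s$, $G$ or $m$.

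## IV. Accounting for the Backoff of an SS

We attach to a contending SS a quantity $c$ that measures how long it will stay away. Define the *indices* of a backoff rule by
$$\beta^-=\beta^+=b\quad\text{(memoryless)},\qquad \beta^-=\tfrac43,\quad \beta^+=4\quad\text{(uniform binary)}.$$

Consider an SS in backoff state $z$, with sending probability $p$. Let $z'$ be its next state if it does not send, and let $z''$ be the first state of the next stage. If a BR would fail with probability $\pi$, the frame changes $c$ on average by
$$D_\pi c(z)=(1-p)\,c(z')+p\,\pi\,c(z'')-c(z).$$
Here the effect of a later failure is credited to the frame in which the BR is sent.

**Lemma 2.** *For each rule there are functions $c^+,c^-\ge0$, with $c^-\le1/p$, such that for all $z$ and all $\pi\in[0,1]$,*
$$D_\pi c^+(z)\le-1+\beta^+\pi,\qquad D_\pi c^-(z)\ge-1+\beta^-\pi. \tag{1}$$
*In addition, the SS sends within $u$ frames with probability at most $u/c^-(z)$.*

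**Lemma 3.** *(i) From any state, the expected number of BRs that an SS sends within $S$ frames and before its next grant is at most $C\ln 2S$. This also holds under truncation if the maximal window is at least $2S$.*

*(ii) The window of an SS at time $t\ge1$ has second moment at most $Ct^2$.*

Define the *effective load*
$$\varphi(\lambda,\beta)=\frac{\beta\lambda}{1+(\beta-1)\lambda}.$$
It is the load whose odds are $\beta$ times those of $\lambda$. Given $\theta>0$ and indices $\beta_i$, put
$$\beta_i'=1+\theta(\beta_i-1),\qquad \gamma_i=\frac1{1+(\beta_i'-1)\lambda_i},\qquad s=\sum_i\varphi(\lambda_i,\beta_i'). \tag{2}$$
Then
$$\gamma_i\lambda_i\beta_i'=\varphi(\lambda_i,\beta_i'),\qquad \gamma_i(\lambda_i-1)=\varphi(\lambda_i,\beta_i')-1. \tag{3}$$

These identities explain the results. Take memoryless backoff and $\theta=1$, and regard $\gamma_i(q_i+\lambda_ic_i)$ as the workload of SS $i$. If the SS contends and its BR would succeed, this workload has zero drift. If its BR would fail, the drift is $\varphi(\lambda_i,b_i)$. If it holds the slot, the drift is $\varphi(\lambda_i,b_i)-1$. During a long run, the total workload therefore drifts at rate $s-1$, whichever SS is the holder.

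Short runs do not fit this picture, because they serve packets without making BRs fail. Most of the work in the proofs goes into controlling short and intermediate runs.

## V. Capacity Analysis of the Access Scheme

### A. One Data Slot

Let $\Lambda^\pm=\sum_i\varphi(\lambda_i,\beta_i^\pm)$. Note that $\sum_i\lambda_i<\Lambda^-\le\Lambda^+$.

**Theorem 1.** *Assume (A1)–(A4) and $L=1$. There is a constant $C$ with the following properties.*

*(a) If $\Lambda^+<1$, the network is stable whenever $M\ge C$, $N_s\ge CM$ and $C\le G\le\infty$.*

*(b) If $\Lambda^->1$, then for every $M$, every $N_s$ and every $G$ with $CM\ln2M\le G\le\infty$, the network is not stable, and*
$$\liminf_{t\to\infty}\ \mathrm E\,Q(t)/t\ \ge\ 1/C .$$

*(c) If $\sum_i\lambda_i<1$, the network is stable whenever $N_s\ge CM$ and $C\le G\le M/C$. Its stationary mean backlog is then at most $CM^2$.*

Parts (b), (a) and (c) are proved in Appendices B, C and D, respectively.

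When $\sum_i\lambda_i<1<\Lambda^-$, parts (b) and (c) apply to the same network, provided that $M$ and $N_s/M$ are large. Increasing $G$ and changing nothing else then turns a finite mean backlog into a linearly growing one.

For memoryless backoff $\Lambda^-=\Lambda^+$, so parts (a) and (b) match.

**Corollary 1.** *Let $L=1$ and $G=\infty$, and let SS $i$ use untruncated memoryless backoff with factor $b_i$ and any initial window. If*
$$\sum_{i=1}^N\frac{b_i\lambda_i}{1+(b_i-1)\lambda_i}<1, \tag{4}$$
*then some choice of $M$ and $N_s$ makes the network stable. If the sum exceeds one, no choice does. For equal rates and a common factor $b$, the critical total load is $N/(b(N-1)+1)$.*

### B. Truncated Windows

Implementations truncate the window, which bounds how long an SS stays away. In the unstable range of Theorem 1(b), the backlog then scales at least with that bound.

**Theorem 2.** *Let $L=1$ and $\sum_i\lambda_i<1<\Lambda^-$. Truncate all windows at stage $m$, and let $\bar w$ be the smallest of the maximal windows of the SSs.*

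*(a) If $M,N_s,G$ are as in Theorem 1(c), then for every $m$ the network is stable with mean backlog at most $CM^2$.*

*(b) If $M,N_s,G$ are fixed as in Theorem 1(b), then $\liminf_t \mathrm E\,Q(t)\ge\bar w/C$ for all sufficiently large $m$.*

The proof is in Appendices D and E.

### C. Several Data Slots

For $L>1$ we do not determine the region, but we show that capacity is still lost. For a set $A$ of SSs write $\lambda(A)=\sum_{i\in A}\lambda_i$, and let
$$\sigma=\min\bigl\{|\lambda(A)-n|:\ A\subsetneq\{1,\dots,N\},\ n\in\{1,\dots,L\}\bigr\}.$$

**Theorem 3.** *Assume (A1)–(A4), and let $\beta=\min_i\beta_i^-$. If $\sigma>0$ and*
$$L-\sum_i\lambda_i<\frac\sigma2\,\min\Bigl\{1,\ (\beta-1)\frac{N-L}N\Bigr\}, \tag{5}$$
*then the conclusion of Theorem 1(b) holds, for the same range of $M$, $N_s$ and $G$.*

The proof is in Appendix B. The quantity $\sigma$ is continuous in the rates, and it is positive at almost every point of the face $\sum_i\lambda_i=L$. Each such point has a neighborhood in which unlimited piggybacking is unstable. The equal-rate point is one of them whenever $N$ and $L$ are coprime.

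## VI. Results and Discussion

Table I evaluates Theorem 1 for equal rates. For uniform counters, the lower bound is $N/(4N-3)$ and the upper bound is $3N/(4N-1)$.

**Table I. Supremum of the stable total loads over all $M$ and $N_s$ ($L=1$, equal rates, rounded)**

| Backoff and piggyback limit | $N=2$ | $N=10$ | $N=50$ | $N\to\infty$ |
|---|---|---|---|---|
| Memoryless, $b=2$, $G=\infty$ | 0.667 | 0.526 | 0.505 | 0.5 |
| Memoryless, $b=1.25$, $G=\infty$ | 0.889 | 0.816 | 0.803 | 0.8 |
| Uniform binary, $G=\infty$, upper bound | 0.857 | 0.769 | 0.754 | 0.75 |
| Uniform binary, $G=\infty$, lower bound | 0.400 | 0.270 | 0.254 | 0.25 |
| Either rule, best finite $G$ | 1 | 1 | 1 | 1 |

A saturation analysis cannot detect this loss. With $G=\infty$ and inexhaustible queues, the first holder keeps the slot forever, so the saturation throughput is one. More contention bandwidth does not remove the loss either, since Theorem 1(b) holds for every $N_s$.

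The region (4) is not convex. One SS can use almost the whole channel, whereas two equal SSs with $b=2$ can use only two thirds of it. An SS that raises its own backoff factor increases its effective load and leaves less room for the others.

The results have limits. The constants are large and depend on $N$, and the stability statements require collisions to be rare. We do not treat a retry limit, so the results do not conflict with the simulations in [1], which use small $G$, a small truncation stage and packet dropping. Outside the region (4), the range $M/C<G<CM\ln2M$ is not covered.

## VII. Conclusion

Piggybacking and exponential backoff can work against each other when a missing grant is read as a collision. For one data channel with untruncated memoryless backoff and unlimited piggybacking, we determined the resulting capacity region up to its boundary. Given enough contention bandwidth, a piggyback limit that is large but well below the timeout recovers the lost capacity. The exact regions for uniform counters and for several data slots remain open.

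## Appendix A: Proofs of the Lemmas

*Proof of Lemma 1.* Suppose that no packets arrive. If the backlog is positive and there is no holder, then with positive probability a BR is eventually received, because $N_s\ge2$. A grant follows. Hence the empty state can be reached from every state. It can also follow itself, which gives the first claim.

If the chain is not stable, the probability of every finite set tends to zero. The states with $Q\le K$ and all stages below $k$ form a finite set. An SS at stage $k$ or higher has sent no packet in the last $k$ frames, so
$$\mathrm P\{Q(t)\le K,\ \text{some stage}\ge k\}\le\sum_i\mathrm P\{\mathrm{Poisson}(\lambda_ik)\le K\}. \tag{A.1}$$
The right side tends to zero as $k\to\infty$. ∎

*Proof of Lemma 2.* For memoryless backoff take $c^\pm=w_k$. Then (1) holds with equality.

For uniform backoff with window $w$ and $r$ frames remaining, take
$$c^\pm(w,r)=\frac1r\sum_{u=1}^rg^\pm(u),\qquad g^+(u)=\max\{u,\,2w-3u\},\qquad g^-(u)=\min\Bigl\{u,\frac{2w-u}3\Bigr\}.$$
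Then
$$D_\pi c^\pm=\frac{\pi\,c^\pm(2w,2w)-g^\pm(r)}r .$$
For an even window $v$, direct summation gives $c^+(v,v)=v-\frac12$ and $c^-(v,v)=\frac v3+\frac16$.

At $\pi=0$, (1) follows from $g^-(r)\le r\le g^+(r)$. At $\pi=1$,
$$D_1c^+\le\frac{2w-(2w-3r)}r=3,\qquad D_1c^-\ge\frac{2w/3-(2w-r)/3}r=\frac13 .$$
Both sides of (1) are affine in $\pi$, so (1) holds on $[0,1]$. Also $c^-\le r=1/p$.

Under either rule, the probability of sending within $u$ frames is at most $up\le u/c^-$. ∎

*Proof of Lemma 3.* A newly begun stage with window $w$ produces a BR within $u$ frames with probability at most $u/w$.

(i) Before the next grant, each BR belongs to a different stage. At most $C\ln2S$ stages have a window below $2S$. Every other newly begun stage produces a BR in time with probability at most $1/2$, so these stages add at most one BR in expectation. The stage in progress adds at most one more.

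(ii) Let $k$ be the first stage with $w_k\ge2t$, so that $w_k\le Ct$. Each entry into stage $k$ by time $t$ is the last one with probability at least $1/2$. The expected number of entries into stage $k+j$ is therefore at most $2\prod_{l<j}b^{-l}$. The second moment is at most
$$w_k^2\Bigl(1+2\sum_{j\ge0}b^{2j-j(j-1)/2}\Bigr)\le Ct^2 .\qquad∎$$

## Appendix B: Instability (Theorems 1(b) and 3)

Let $c_i$ be the value of $c^-$ if SS $i$ is contending, and zero otherwise.

For Theorem 1(b), use (2) with $\beta_i=\beta_i^-$, and choose $\theta\in(0,1)$ so that $s>1$. Set
$$V=\sum_i\gamma_i(q_i+\theta\lambda_ic_i).$$
For Theorem 3, put $\varepsilon=L-\sum_i\lambda_i$ and $\theta=\sigma/2N$, and set
$$V=\sum_i(q_i+\theta c_i).$$

In one frame, the negative part of the change in $c_i$ has mean at most $\max\{p\,c^-(z),\,-D_0c^-(z)\}\le1$. Hence, in every state,
$$\mathrm E\,(\Delta c_i)^-\le1,\qquad \mathrm E\,(\Delta V)^-\le C. \tag{B.1}$$

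**Proposition B.1.** *There are constants $\kappa>0$ and $C$ such that, if $G\ge CM\ln2M$, there exist $T$ and $K$ with*
$$\mathrm E_xV(X_T)-V(x)\ge\kappa T\qquad\text{whenever }V(x)\ge K. \tag{B.2}$$

*Proof.* **Step 1: choosing a time scale.** Let $\delta$ be the reciprocal of a large integer, to be fixed at the end. Until then, the constants $C$ do not depend on $\delta$.

Take $S_0=\lceil A_\delta M\ln2M\rceil$, with $A_\delta\ge1/\delta$ so large that
$$M\ln2S\le\delta S\qquad\text{for all }S\ge S_0. \tag{B.3}$$
Put $J=2N/\delta$, $S_h=S_0\delta^{-2h}$ and $T=S_J$. Assume that $G\ge T$.

The intervals $I_h=(\delta S_h,\,S_h/\delta)$, for $0\le h<J$, are disjoint. Call a state *$h$-separated* if none of the $2N$ numbers $q_i,c_i$ lies in $I_h$. A state fails this for at most $2N$ values of $h$. So, for the given initial state $x$, there is an $h$ for which the expected number of times $t<T$ with $X_t$ not $h$-separated is at most $\delta T$.

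Fix this $h$ and write $S=S_h\le\delta^2T$. Some residue class modulo $S$ contains at most $\delta T/S$ of these times in expectation. Cut $[0,T)$ at the points of that class. This gives $T/S-1$ *blocks* of $S$ frames, and end pieces of total length $S$.

**Step 2: most blocks are regular.** Call an SS *large* for a block if $\max(q_i,c_i)\ge S/\delta$ at the start of the block, and *small* otherwise. A block is *regular* if:

1. the states at both of its ends are separated;
2. some SS is large;
3. no run is cut during it;
4. no large SS receives a grant during it.

We claim that the expected number of irregular blocks is at most $C\delta T/S$. Step 1 covers the first condition.

The second condition fails only if $V\le CS/\delta$. By (B.1), the total downward movement of $V$ in $T$ frames has mean at most $CT$. For $K$ large enough, Markov's inequality bounds the failure probability by $\delta$ in each block.

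A cut run lasts more than $T$ frames. If it ends in $[0,T)$, it was in progress at time zero. So the third condition fails at most $L$ times.

For the fourth condition, an SS with $c_i\ge S/\delta$ sends during the block with probability at most $\delta$, by Lemma 2. A non-holder with $q_i\ge S/\delta$ that receives a grant starts a run of at least $S/\delta$ frames, which happens at most $\delta T/S+1$ times per SS. A large holder can receive a grant in the block only after a cut. This proves the claim.

**Step 3: the drift over one block.** Condition on the state at the start of a block, and let $P$ be the conditional probability that the block is irregular. In this step $\Delta$ denotes the change over the block. We show that, for a constant $\kappa>0$ independent of $\delta$,
$$\mathrm E\,\Delta V\ge2\kappa S-C\delta S-CSP. \tag{B.4}$$

If $P\ge1/2$, this follows from (B.1). We may therefore assume that the state is separated and that some SS is large. Small SSs then have $q_i,c_i\le\delta S$.

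A large holder has more than $S$ packets, so the present state determines whether its run is cut during the block. We may assume that it is not. Every large holder then keeps its slot throughout the block and at its end. Let $\ell$ be the number of large holders.

*Case $\ell=L$.* No grant is issued during the block. Every BR sent in its first $S-M$ frames therefore fails within it.

Consider a non-holder $i$. It is idle for at most $C$ frames in expectation. By Lemma 3(i), it is pending for at most $CM\ln2S$ frames in expectation. In all other frames it contends.

Apply (1) with $\pi=1$ in the first $S-M$ frames and with $\pi=0$ in the rest. Every change of $c_i$ that this leaves out is an increase. With (B.3), we obtain
$$\mathrm E\,\Delta c_i\ge(\beta_i^--1)S-C\delta S .$$
Moreover, $\mathrm E\,\Delta q_i$ equals $\lambda_iS$ for a non-holder and $(\lambda_i-1)S$ for a holder.

For Theorem 1(b), (3) now gives
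$$\mathrm E\,\Delta V\ge(s-1)S-C\delta S .$$
For Theorem 3, we get
$$\mathrm E\,\Delta V\ge[\theta(\beta-1)(N-L)-\varepsilon]S-C\delta S ,$$
and the bracket is positive by (5).

*Case $\ell<L$.* A small SS has $\Delta q_i\ge-\delta S$ and $\Delta c_i\ge-\delta S$, because these quantities cannot become negative. A large non-holder sends no packet in a regular block. For it, $\mathrm E\,\Delta q_i\ge\lambda_iS-SP$, and $\mathrm E\,\Delta c_i\ge-S$ by (B.1).

For Theorem 1(b) we have $\ell=0$, so there is a large non-holder. Hence
$$\mathrm E\,\Delta V\ge(1-\theta)\min_i(\gamma_i\lambda_i)\,S-C\delta S-CSP .$$

For Theorem 3, let $A$ be the set of small SSs. It is a proper subset, so $|\lambda(A)-(L-\ell)|\ge\sigma$. If $\lambda(A)\le L-\ell-\sigma$, then
$$\mathrm E\,\Delta V\ge[L-\varepsilon-\lambda(A)-\ell-\theta N]S-C\delta S-CSP .$$
The bracket is at least $\sigma/2-\varepsilon$, which is positive by (5).

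Suppose instead that $\lambda(A)\ge L-\ell+\sigma$. The SSs in $A$ send at most $(L-\ell)S$ packets. Since $S\ge1/\delta$, Chebyshev's inequality shows that, for small $\delta$, their arrivals are within $\sigma S/2$ of $\lambda(A)S$ with probability at least $1/2$. On that event, the longest queue in $A$ ends between $\sigma S/2N$ and $(2N+1)S$. For small $\delta$ this range lies in $I_h$, so $P\ge1/2$. This completes the proof of (B.4).

**Step 4: summation.** Sum (B.4) over the blocks, and use (B.1) on the end pieces. By Step 2,
$$\mathrm E_xV(X_T)-V(x)\ge2\kappa T-C\delta T .$$
Now fix $\delta$ small enough for Step 3 and for $C\delta\le\kappa$. Then $T\le CM\ln2M$ for a new constant $C$. ∎

*The network is not stable.* We use a mean-drift argument of the kind given in [15]. Suppose that the network is stable. Start from a reachable state $x$ with $V(x)\ge K$. Put $Y_n=V(X_{nT})$, and let $\nu$ be the first $n$ with $Y_n<K$.

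The sampled chain is irreducible and positive recurrent, so $\mathrm E\nu<\infty$. By (B.2), $Y_{n\wedge\nu}$ is a submartingale. It is bounded by
$$K+\sum_{j<\nu}(Y_{j+1}-Y_j)^-,$$
whose mean is at most $K+CT\,\mathrm E\nu$ by (B.1). Dominated convergence gives $\mathrm EY_\nu\ge K$. This contradicts $Y_\nu<K$.

*Linear growth.* Start empty. Since $V\ge Q/C$, Lemma 1 gives $\mathrm P\{V(X_t)<K\}\to0$. Summing (B.1) and (B.2) over consecutive intervals of $T$ frames gives
$$\liminf_t\ \mathrm E\,V(X_t)/t\ge\kappa .$$
So there is a constant $a>0$ such that, for each large $t$, either $\mathrm E\,Q(t)\ge at$ or $\mathrm E\,c_i(t)\ge at$ for some $i$. Let $u$ be any integer between $at/8L$ and $at/4L$.

In the first case, $\mathrm E\,Q(t+u)\ge at-Lu\ge at/2$.

In the second case, note that $c_i$ is at most the current window. Lemma 3(ii) and the Paley–Zygmund inequality give $\mathrm P\{c_i(t)\ge at/2\}\ge1/C$. On this event, SS $i$ sends no BR in the next $u$ frames with probability at least $1/2$, independently of its arrivals. Hence $\mathrm E\,q_i(t+u)\ge\lambda_iu/C$.

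Every large integer has the form $t+u$, so $\liminf_t\mathrm E\,Q(t)/t\ge1/C$. ∎

## Appendix C: Stability Inside the Region (Theorem 1(a))

Use (2) with $\beta_i=\beta_i^+$, and choose $\theta>1$ so that $s<1$. Put
$$B=M^{1/3},\qquad \eta=M^{-1/3}+1/G+M/N_s .$$
It suffices to prove stability when $\eta$ is below a small constant. Call a sum over the frames $t<T$ *negligible* if its mean is at most $C\eta T+o(T)$.

An SS is *late* if it is contending or pending at a stage $k\ge1$. All other SSs, including the holder, are *fresh*. Let $c_i$ be the value of $c^+$ for a late contending SS, and zero otherwise. Define $\psi$ by $\psi(0)=0$ and $\psi'(y)=\min(y/B,1)$. Set
$$F=\sum_{\text{fresh}}\gamma_iq_i,\qquad \Phi=\psi(F)+\sum_{\text{late}}\gamma_i(q_i+\theta\lambda_ic_i).$$
A frame is *long* if it has a holder $j$ with $\gamma_jq_j\ge B$. All other frames are *short*.

**Step 1: the changes of $\Phi$.** In each frame, first update the queues with the two classes held fixed. Since $\psi'$ is $1/B$-Lipschitz, linearizing $\psi$ costs at most $C/B$ in expectation. These costs are negligible.

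Next update the classes. A late SS that becomes fresh does not increase $\Phi$, because $\psi'\le1$. A fresh SS that becomes late increases $\Phi$ by at most $B/2+C$, because $0\le y-\psi(y)\le B/2$. Each SS fails at most once in $M$ frames, so these increases are negligible.

Finally, when the BR of a late SS fails, credit the rise of $c_i$ to the frame in which the BR was sent. This can only increase the total up to time $T$. Let $\pi_i(t)$ be the probability that the BR fails, given $X_t$ and given that SS $i$ sends in frame $t$. By (1),
$$0\le\mathrm E\,\Phi(X_T)\le\sum_{t<T}\mathrm E\,d_t+C\eta T+o(T), \tag{C.1}$$
where
$$d_t=\psi'(F)\Bigl(\sum_{\text{fresh}}\gamma_i\lambda_i-\gamma_{\text{holder}}\Bigr)+\sum_{\substack{\text{late}\\ \text{pending}}}\gamma_i\lambda_i+\sum_{\substack{\text{late}\\ \text{contending}}}\gamma_i\lambda_i\bigl(1-\theta+\theta\beta_i^+\pi_i(t)\bigr).$$
We set $\gamma_{\text{holder}}=0$ if there is no holder.

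In a long frame $\psi'(F)=1$, and (3) gives $d_t\le s-1$. In a short frame, the first term of $d_t$ is at most $(s-1)\psi'(F)$ if there is a holder, and at most $s\,\psi'(F)$ if there is none. Put $\kappa=\min\{1-s,\ (\theta-1)\min_i\gamma_i\lambda_i\}$. Then in every frame
$$d_t\le-\kappa\,\mathbf 1\{F\ge B\text{ or some SS is late}\}+C(e_t^1+e_t^2+e_t^3), \tag{C.2}$$
where
$$e_t^1=\psi'(F)\,\mathbf 1\{\text{no holder}\},\qquad e_t^2=\mathbf 1\{\text{short}\}\cdot\#\{\text{late pending SSs}\},$$
$$e_t^3=\mathbf 1\{\text{short}\}\sum_{\text{late contending}}\pi_i(t).$$

We show that the three error sums are negligible. A BR collides with probability at most $N/N_s$. The number of frames in which some SS is pending on a collided BR is therefore negligible, and we discard these frames in Steps 2 and 3.

**Step 2: frames without a holder.** In such a frame no received BR is pending. So every nonempty fresh SS is contending at stage 0.

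At most $T/G$ stage-0 contention periods follow a cut, and each has mean length at most $C$. Their frames are negligible in number.

Every other stage-0 period begins with arrivals to an empty queue. Its length has a bounded second moment and is independent of the arrivals. The sum of $q_i$ over all such periods begun before $T$ therefore has mean at most $CT$. Since $\psi'(F)\le F/B$, the sum of $e_t^1$ is negligible.

**Step 3: pending BRs.** Whatever the history at the time a BR is received,
$$\mathrm E\,\#\{\text{short frames at whose start this BR is pending}\}\le CB. \tag{C.3}$$
Indeed, each of these frames has a holder. The BR wins each draw of the BS with probability at least $1/N$, so it waits through at most $N$ runs in expectation. During a run of SS $j$, the queue $q_j$ is a random walk with drift $\lambda_j-1$. From the first short frame of the run, its expected remaining length is at most $B/(\gamma_j(1-\lambda_j))$. This proves (C.3).

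Late SSs send at most $NT/M$ BRs in $T$ frames. Hence the sum of $e_t^2$ is negligible.

**Step 4: BRs sent in short frames.** Put $H=M^{2/3}$. Call frame $t$ *exposed* if at most $H$ of the frames $t+1,\dots,t+M-1$ are short. We claim that
$$\pi_i(t)\le\frac{2N}{N_s}+\frac{CB}H+\mathrm P\{t\text{ is exposed}\mid X_t\}. \tag{C.4}$$

Realize each draw of the BS by a fresh uniformly random ordering of all SSs, in which the first eligible SS wins. Run two copies of the network from $X_t$. They use the same arrivals, the same orderings, and the same random choices for every SS other than $i$. In the first copy SS $i$ sends in frame $t$. The second copy is the unconditioned network.

Except with probability $2N/N_s$, the first BR of SS $i$ collides in neither copy. Suppose that this holds, and that the BR fails in the first copy. Then, by induction on the frames, all other SSs evolve identically in both copies through frame $t+M-1$. Indeed, SS $i$ destroys none of their BRs. In the first copy it takes part in every draw and loses, so the second copy has the same winner whether or not SS $i$ takes part there.

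The two copies thus have the same short frames among $t+1,\dots,t+M-1$. Either $t$ is exposed in the second copy, or the BR is pending in more than $H$ short frames in the first. By (C.3), the latter has probability at most $CB/H$. This proves (C.4).

Among any $M$ consecutive frames, at most $H+1$ are both short and exposed. To see this, apply the definition to the first such frame. Summing (C.4) over the short frames therefore gives
$$\sum_{t<T}\mathrm E\,e_t^3\le CT\Bigl(\frac1{N_s}+\frac BH+\frac HM\Bigr)+o(T),$$
which is negligible.

**Step 5: conclusion.** By (C.1) and (C.2),
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathrm P\{F\ge B\text{ or some SS is late at time }t\}\le C\eta .$$
For small $\eta$ this is below one. So $\mathrm P\{Q(t)\le B/\min_i\gamma_i\}$ does not tend to zero, and the network is stable by Lemma 1. ∎

## Appendix D: A Moderate Limit (Theorems 1(c) and 2(a))

The argument applies with or without truncation. Put $\varepsilon=1-\sum_i\lambda_i$, and suppose that $\eta=1/G+G/M+M/N_s$ is below a small constant.

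While a received BR is pending, the BS holds a draw at least once every $G+1$ frames. In whatever state a BR is sent, it therefore fails with probability at most
$$\pi=\frac N{N_s}+\Bigl(1-\frac1N\Bigr)^{\lfloor M/(G+1)\rfloor}\le C\eta .$$
We may assume that $\pi b_i^3\le1/2$ for all $i$.

Call an SS *absent* if it is contending or is pending on a collided BR. In a frame without a holder, every nonempty SS is absent.

For a contending or pending SS $i$, let $R_i$ be the expected number of frames, from the present state until its next grant, in which it is absent and $q_i>G$. Otherwise let $R_i=0$. Let $W_i$ be the current window of SS $i$, taken to be its initial window when it is idle or holding. Summing over the remaining stages gives
$$R_i\le C(W_i+M). \tag{D.1}$$

We need sharper bounds at the start of stage 0. There, collided BRs and later stages together contribute at most
$$\sum_{k\ge0}\pi^k\frac{MN}{N_s}+\sum_{k\ge1}\pi^kw_k\le C\eta .$$
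Contention at stage 0 contributes at most $w_0$. So $R_i\le C_0$ just after a cut, for a constant $C_0$.

If SS $i$ is idle, the stage-0 contribution to its next value of $R_i$ has mean at most $C/G$. This follows from Markov's inequality, since the sum of $q_i$ over that contention period has bounded mean. So the next value of $R_i$ has mean at most $C\eta$.

Let $n$ be the number of packets already sent in the current run, with $n=0$ if there is no holder. Define
$$Z=Q+\sum_iR_i+C_0\,n/G .$$
At a cut the last term falls by $C_0$, which pays for the rise of $R_i$. Hence, over one frame,
$$\mathrm E\,\Delta Z\le1-\varepsilon+C\eta-\mathbf 1\{\text{there is a holder}\}-\#\{i\text{ absent}:q_i>G\}.$$
For small $\eta$, this is always at most one, and it is at most $-\varepsilon/2$ when $Q>NG$. Using (D.1) and $G\le M$, we obtain
$$\mathrm E\,\Delta(Z^2)\le-\varepsilon Q+C\Bigl(M^2+\sum_iW_i^2\Bigr). \tag{D.2}$$

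In $T$ frames, an SS enters stage $k$ at most $\pi^kT$ times in expectation. Each visit has mean length at most $w_k+M$. Therefore
$$\sum_{t<T}\mathrm E\,W_i(t)^2\le CT+T\sum_k\pi^k(w_k+M)w_k^2\le CMT .$$
Summing (D.2) from the empty state gives $\frac1T\sum_{t<T}\mathrm E\,Q(t)\le CM^2$. Lemma 1 then gives stability, and Fatou's lemma bounds the stationary mean. ∎

## Appendix E: Truncated Windows (Theorem 2(b))

Define $V$ as in Appendix B, using the truncated windows. Take $m$ so large that $\bar w\ge2T$. Let $U$ be the set of states in which some SS contends at stage $m$ or higher.

The proof of Proposition B.1 changes in one place. In the case $\ell=L$, a frame in which an SS contends at such a stage gives only $D_1c^-\ge-1$. Hence, with $T$ and $K$ independent of $m$, every state $x$ satisfies
$$\mathrm E_xV(X_T)-V(x)\ge\kappa T-CT\,\mathbf 1\{V(x)<K\}-C\sum_{t<T}\mathrm P_x\{X_t\in U\}. \tag{E.1}$$

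If the truncated network is not stable, then $\mathrm E\,Q(t)\to\infty$ by Lemma 1 and we are done. Otherwise let $\mu_m$ be its stationary law.

The $c_i$ are bounded. The ratio $Q(t)/t$ tends to zero in probability, and it is uniformly integrable because $Q(t)$ is at most the number of arrivals. So $\mathrm E\,V(X_t)/t\to0$, and averaging (E.1) gives
$$\kappa\le C\mu_m\{V<K\}+C\mu_m(U). \tag{E.2}$$

We next show that $\mu_m\{V<K\}\to0$ as $m\to\infty$. Fix a state $y$ whose highest stage is $k$. Started from $y$, the truncated and untruncated chains can be coupled to agree for $m-k$ frames. By Theorem 1(b), the untruncated chain has infinite mean return time to $y$. So the truncated mean return time tends to infinity, and $\mu_m(y)\to0$. Since (A.1) is uniform in $m$, the claim follows.

By (E.2), there is a constant $a>0$ such that, for every large $m$, some SS $i$ contends with its maximal window $w\ge\bar w$ with stationary probability at least $a$.

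Contention periods with this window have mean length at least $w/2$, so they begin at rate at most $2/w$. The probability of being within the first $\lfloor aw/4\rfloor$ frames of one is thus at most $a/2$. With probability at least $a/2$, SS $i$ has therefore sent no packet in the last $\lfloor aw/4\rfloor$ frames.

Its arrivals in those frames exceed $\lambda_iaw/8$ with probability tending to one as $m\to\infty$. The stationary mean backlog is therefore at least $\bar w/C$, and Fatou's lemma gives the same bound for $\liminf_t\mathrm E\,Q(t)$. ∎

## References

[1] M. Iloridou, E. Papapetrou and F.-N. Pavlidou, "Analyzing the synergy between broadcast polling and piggybacking in WiMAX networks," arXiv:1612.03042, 2016.

[2] IEEE Std 802.16-2009, *Air Interface for Broadband Wireless Access Systems*, 2009.

[3] J. He, K. Yang, K. Guild and H.-H. Chen, "On bandwidth request mechanism with piggyback in fixed IEEE 802.16 networks," *IEEE Trans. Wireless Commun.*, vol. 7, 2008.

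[4] G. Bianchi, "Performance analysis of the IEEE 802.11 distributed coordination function," *IEEE J. Sel. Areas Commun.*, vol. 18, 2000.

[5] C. Fricker and M. R. Jaïbi, "Monotonicity and stability of periodic polling models," *Queueing Systems*, vol. 15, 1994.

[6] D. J. Aldous, "Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[7] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

[8] J. Goodman, A. G. Greenberg, N. Madras and P. March, "Stability of binary exponential backoff," *J. ACM*, vol. 35, 1988.

[9] H. Al-Ammal, L. A. Goldberg and P. MacKenzie, "An improved stability bound for binary exponential backoff," *Theory Comput. Syst.*, 2001.

[10] J. Håstad, T. Leighton and B. Rogoff, "Analysis of backoff protocols for multiple access channels," *SIAM J. Comput.*, vol. 25, 1996.

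[11] F. Borgonovo and M. Cesana, "On stability and maximum throughput of exponential backoff mechanisms with two users," in *Proc. ACM PM2HW2N*, 2008.

[12] L. Barletta and F. Borgonovo, "Stability and instability conditions for slotted Aloha with exponential backoff," arXiv:1702.00991, 2017.

[13] R. Combes, F. Mathieu and T. Bonald, "Exponential backoff: Meta-stability and implicit admission control," arXiv:2609.37073, 2026.

[14] I. MacPhee, M. Menshikov, D. Petritis and S. Popov, "Polling systems with parameter regeneration, the general case," arXiv:0803.0625, 2008.

[15] L. I. Sennott, P. A. Humblet and R. L. Tweedie, "Mean drifts and the non-ergodicity of Markov chains," *Oper. Res.*, vol. 31, 1983.
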